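# Generalized Pareto Processes under Measurement Noise: Optimal Rates and Two Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desmettre, de Kock, Ruckdeschel and Seifried estimate the parameters of the autoregressive generalized Pareto process (ARGP), and of its modified and truncated variants, at rate $n^{-1/2}$. We determine how far this rate can be improved when a stationary path with shape $\xi>0$ and known threshold is observed with additive Gaussian noise of known level. At a fixed noise level, the local minimax rate for $\xi$ and for the switching probability $\beta$ is $n^{-1/2}$ if $\xi<3/2$, $(n\log^3 n)^{-1/2}$ if $\xi=3/2$, and $n^{1-\xi}$ if $\xi>3/2$. The scale costs an extra factor $\log n$ when $\xi\ge 3/2$. The slope $\beta^\xi$ has its own transition at $\xi=1/2$, beyond which its rate is $n^{-\xi}$. If the noise level $\tau_n$ tends to zero subexponentially and the parameter set excludes $\xi=1$, all these rates are multiplied by $\tau_n$. Each lower bound is matched by an estimator that does not need to know the regime.

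**Key words:** ARGP process · GPD · measurement error · minimax lower bound · time reversal

## 1. Introduction

*Motivation: Information in the Build-up Phases.* Desmettre, de Kock, Ruckdeschel and Seifried (2017) model fund redemptions by the ARGP process and by its modified (MARGP) and truncated (TARGP) versions. An ARGP path climbs along the iterates of a deterministic function $f$ until a random reset occurs. The authors estimate the shape $\xi$ and the scale $\sigma$ from the generalized Pareto (GPD) marginal, and the switching probabilities from event frequencies. Their rates are all $n^{-1/2}$.

The function $f$ itself depends on $\xi$, $\sigma$ and $\beta$, so the build-up phases carry further information. How much of it can be used depends on the precision of the data. We therefore add Gaussian noise of level $\tau$ to each observation, and ask for the best possible accuracy in terms of $n$ and $\tau$.

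*Optimal Rates and Their Origin.* Theorem 5.1 answers this question for $\xi>0$, on compact parameter sets, with known threshold and noise level. For $\xi<3/2$, any fixed amount of noise makes $n^{-1/2}$ unimprovable for $\xi$, $\sigma$ and $\beta$. For $\xi\ge3/2$, all three can be estimated strictly faster. In this range a noisy dependent path determines the GPD parameters more accurately than a noiseless independent sample of the same size.

The reason is visible in the inverse of $f$. For large $x$ it consists of a linear term $\beta^\xi x$, a constant, a correction of order $x^{1-1/\xi}$, and terms smaller than this correction. The linear term has infinite second moment from $\xi=1/2$ on, and the correction from $\xi=3/2$ on. At the largest observations, which are of order $n^\xi$, the two terms have sizes $n^\xi$ and $n^{\xi-1}$.

The main difficulty is the lower bound. The observations are not Markovian, the latent transition kernel has a singular part that moves with the parameter, and perturbations of $f$ are amplified along each build-up. We avoid these obstacles by running the process backwards. It then becomes a contracting max-recursion whose innovations form a regular model.

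*Related Models and Results.* The ARGP process extends the Pareto process of Yeh, Arnold and Robertson (1988). That deterministic steps can reveal coefficients exactly in noiseless models is classical; see Gaver and Lewis (1980), Davis and Resnick (1989), and Gissibl, Klüppelberg and Lauritzen (2021). The closest work with noise that we know of is by Buck and Klüppelberg (2021) and Adams, Ferry and Yoshida (2025), who estimate the coefficients of max-linear networks under multiplicative errors. Yue et al. (2026) fit GPD tails to observations with measurement error.

The rate $n^{-\xi}$ for the slope parallels the rate for linear autoregressions with infinite variance (Davis, Knight and Liu, 1992). We are not aware of earlier minimax bounds for noisy ARGP processes, or of an earlier counterpart of the transition at $3/2$.

Several tools are borrowed. Time reversal of minification processes goes back to Chernick, Daley and Littlejohn (1988). The passage from Hellinger bounds to rates follows Le Cam (1973) and Ibragimov and Has'minskii (1981). The square-root posterior is taken from Walker and Hjort (2001).

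*Organization of the Article.* Section 2 sets up the model and collects its structural features. Section 3 bounds the distance between two path distributions from both sides. Section 4 evaluates these bounds, which is where the phase transitions appear. Section 5 states and proves the main theorem, and Section 6 concludes.

## 2. The Noisy Model and Its Features

### 2.1. The Observed Process

For $\xi,\sigma>0$ and $\beta\in(0,1)$ put $a\triangleq1/\xi$, $s\triangleq\sigma/\xi$ and, for $x\ge0$,
$$
\bar G(x)=1-G(x)\triangleq(1+x/s)^{-a},\qquad f\triangleq G^{-1}\circ f^*\circ G,\qquad f^*(v)\triangleq\frac{v}{\beta+(1-\beta)v}.
$$
Let $X_0,\varepsilon_t,\tilde\varepsilon_t\sim G$, $U_t\sim\mathrm{Bernoulli}(\beta)$, $W_t\sim\mathrm{Bernoulli}(\gamma)$ and $Z_t\sim N(0,1)$ all be independent. The ARGP, MARGP and TARGP processes of Desmettre et al. (2017, Section 3) are
$$
X_t=U_tf(X_{t-1})+(1-U_t)\min\{f(X_{t-1}),\varepsilon_t\},
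$$
$$
\tilde X_t=W_tX_t+(1-W_t)\tilde\varepsilon_t,\qquad V_t=(\tilde X_t-u)_+ .
$$
The chain $\{X_t\}$ is stationary with marginal $G$. We observe
$$
Y_t\triangleq V_t+\tau Z_t,\qquad t=1,\dots,n,
$$
where $u\ge0$ and $\tau\in(0,1]$ are known. The bound $\tau\le1$ is a choice of units. The MARGP case is $u=0$, and the ARGP case is $u=0$, $\gamma=1$.

*Parametrization.* We use the smooth coordinates $\theta=(\lambda,b,a,\gamma)$, where
$$
\lambda\triangleq\beta^\xi,\qquad b\triangleq\xi\lambda s^a(1-\beta)/\beta .
$$
The parameter set is $\Theta=K\times\Gamma$, with $K$ a compact box in $(0,1)\times(0,\infty)^2$. Either $\Gamma$ is a compact interval in $(0,1)$, or $\Gamma=\{1\}$ and the last coordinate is dropped. We write $d\in\{3,4\}$ for the dimension and $P^n_\theta$ for the law of $(Y_1,\dots,Y_n)$.

**Assumption (A).** Either $\tau\ge\tau_0$ for a fixed $\tau_0>0$, or $K$ contains no point with $a=1$.

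This is assumed throughout. Constants $c,C>0$ may change from line to line. They depend only on $\Theta$, $u$, $\tau_0$ and quantities declared fixed, and never on $n$ or $\tau$. The symbol $\asymp$ denotes two-sided bounds with such constants.

### 2.2. The Build-up Curve

The inverse $g=g_\theta\triangleq f^{-1}$ and its derivative are
$$
g(x)=(x+s)\bigl(\beta+(1-\beta)\bar G(x)\bigr)^{\xi}-s,\qquad g'(x)=\beta\bigl(\beta+(1-\beta)\bar G(x)\bigr)^{\xi-1}.
$$
Thus $g'$ lies between $\beta$ and $\lambda$, and $0<g'\le\varrho$ for a constant $\varrho<1$. Expanding in $\bar G(x)$ and $1/x$ gives
$$
g(x)=\lambda x-(1-\lambda)s+bx^{1-a}+r(x),\qquad |\partial_\theta^jr(x)|\le C(x^{-a}+x^{1-2a})\log^jx, \tag{2.1}
$$
for $x\ge2$ and $j=0,1,2$.

For $\theta$ and $\theta'=\theta+h$ in $\Theta$, write $k\triangleq(h_1,h_2,h_3)$ and $\Delta\triangleq g_{\theta'}-g_\theta$. Since $\partial_\theta\bar G$ is uniformly bounded,
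$$
\Delta(0)=0,\qquad|\Delta'(x)|\le C|k|\quad\text{for all }x\ge0. \tag{2.2}
$$
With $\langle y\rangle\triangleq\min\{1,y^2/\tau^2\}$ and $X\sim G_\theta$, define
$$
D^2=D^2(\theta,\theta')\triangleq|h|^2+\mathbb E\langle\Delta(X)\rangle .
$$
We shall use the elementary inequality
$$
\langle y\rangle\ge(y^2/S^2)\langle S\rangle\qquad\text{for }|y|\le S. \tag{2.3}
$$

**Proposition 2.1.** *For fixed $x_0\ge0$,*
$$
c\langle|k|\rangle\le D^2\le C\bigl(|h|^2+\mathbb E[\langle\Delta(X)\rangle;\,X\ge x_0]\bigr).
$$

*Proof.* By (2.2), $\langle\Delta(x)\rangle\le C\langle|k|\rangle$ for $x\le x_0$. So it suffices to show that
$$
|k|^2+\mathbb E[\langle\Delta(X)\rangle;\,X\ge x_0]\ge c\langle|k|\rangle .
$$
This is immediate if $\tau\ge\tau_0$. Otherwise $K$ lies on one side of $a=1$. Consider the $C^1$ map $(\lambda,b,a)\mapsto g\in L^2[x_0,x_0+1]$.

By analyticity, the restriction of $g$ to this interval determines $g$. By (2.1), $g$ determines $\lambda$, and then $a$ and $b$, because $x^{1-a}$ is not of constant order. So the map is injective. Likewise, its derivative in a direction $k$ is analytic in $x$ and equals
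$$
h_1x+\text{const}+x^{1-a}\bigl(h_2-bh_3\log x+o(1)\bigr),\qquad x\to\infty .
$$
This vanishes identically only for $k=0$.

An injective $C^1$ immersion of a compact box is bi-Lipschitz, so $\int_{x_0}^{x_0+1}\Delta^2\ge c|k|^2$. On this interval $|\Delta|\le C|k|$ and the density of $X$ is bounded below. Now apply (2.3). ∎

### 2.3. Time Reversal and Mixing

**Proposition 2.2.**

*(a) The vector $(X_1,\dots,X_n)$ can be generated by*
$$
X_n\sim G,\qquad X_t=\max\{g(X_{t+1}),\eta_t\},\quad t=n-1,\dots,1, \tag{2.4}
$$
*where the $\eta_t\sim\beta\delta_0+(1-\beta)G$ are independent of each other and of $X_n$. Moreover, for $x,y\ge0$,*
$$
P(X_1\le x,X_2\le y)=G(x)G(y)+\min\{\beta\bar G(x)G(y),\,G(x)\bar G(y)\}. \tag{2.5}
$$

*(b) The transition operator of $\{X_t\}$ has norm $\sqrt\beta$ on the centered functions in $L^2(G)$.*

*Proof.* (a) We have $\bar G(g(y))=\bar G(y)/(\beta+(1-\beta)\bar G(y))$. The forward recursion gives
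$$
P(X_1>x,X_2>y)=\min\{\bar G(x),\bar G(g(y))\}\bigl(\beta+(1-\beta)\bar G(y)\bigr),
$$
which is equivalent to (2.5). One step of (2.4) gives the joint cdf
$$
\min\{G(y),G(f(x))\}\bigl(\beta+(1-\beta)G(x)\bigr),
$$
which also equals (2.5). So (2.4) and the reversed ARGP process are stationary Markov chains with the same two-dimensional law.

(b) Pass to the uniform scale. Let $\phi\in L^2[0,1]$ be centered, and put $\Psi(w)=\int_0^w\phi$ and $m(w)=1-(1-\beta)w$. With $w=f^*(v)$ we have $P\phi(v)=m(w)\phi(w)+(1-\beta)\Psi(w)$ and $dv=\beta m(w)^{-2}dw$. Hence
$$
\int_0^1(P\phi)^2dv=\beta\int_0^1\phi^2\,dw+\beta(1-\beta)\int_0^1(\Psi^2/m)'\,dw .
$$
The last integral vanishes because $\Psi(0)=\Psi(1)=0$. ∎

## 3. Distances between Path Distributions

Let $\rho(P,Q)\triangleq\int\sqrt{dP\,dQ}$ be the affinity and $H\triangleq\sqrt{1-\rho}$ the Hellinger distance. Recall that total variation is at most $\sqrt2H$, that $H^2$ is subadditive over products, and that $H$ does not increase under a Markov kernel.

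**Theorem 3.1.** *For all $n\ge2$ and $\theta,\theta'\in\Theta$,*
$$
1-CnD^2\;\le\;\rho(P^n_\theta,P^n_{\theta'})\;\le\;2e^{-cnD^2}.
$$
*The left inequality does not require (A).*

### 3.1. Coupling the Reversed Paths

*Proof of the left inequality.* Generate the data by (2.4), from the independent inputs $X_n,\eta_t,W_t,\tilde\varepsilon_t$ and the noise. Since $\xi>0$, each input has a smooth density with parameter-free support and bounded Fisher information on $\Theta$. For $\eta_t$ the dominating measure is $\delta_0$ plus Lebesgue measure. So each input law is Lipschitz in $\theta$ with respect to $H$.

Let $\tilde P$ be the law of the data when the inputs are drawn under $\theta$ but (2.4) is run with $g_{\theta'}$. Then
$$
H^2(\tilde P,P^n_{\theta'})\le Cn|h|^2 .
$$

Now run both recursions with the same inputs, drawn under $\theta$. Call the results $X_t$ and $X_t'$, and put $e_t=|X_t-X'_t|$. Then $e_n=0$ and
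$$
e_t\le\varrho\,e_{t+1}+|\Delta(X_{t+1})|.
$$
By the triangle inequality in $\ell^2$,
$$
\sum_te_t^2\le(1-\varrho)^{-2}\sum_t\Delta(X_t)^2 .
$$
Switching and truncation do not increase the differences $e_t$. Given the inputs, the two data vectors are therefore Gaussian with affinity at least $\exp(-\sum_te_t^2/(8\tau^2))$. Thus
$$
H^2(P^n_\theta,\tilde P)\le\mathbb E\Bigl[1-\exp\Bigl(-C\sum_t\Delta(X_t)^2/\tau^2\Bigr)\Bigr]\le Cn\,\mathbb E\langle\Delta(X)\rangle .
$$
The triangle inequality for $H$ completes the proof. ∎

### 3.2. Testing with Consecutive Pairs

We use the following consequence of Theorem 1.1 in Jiang, Sun and Fan (2018). Let $\{\zeta_j\}$ be a stationary Markov chain on a standard Borel space whose transition operator has norm at most $r<1$ on centered $L^2$ functions. If $\psi$ is centered, bounded by $2$ in absolute value, and has variance at most $v$, then for $\epsilon>0$
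$$
P\Bigl(\frac1m\sum_{j=1}^m\psi(\zeta_j)>\epsilon\Bigr)\le\exp\Bigl(-\frac{(1-r)m\epsilon^2}{4v+20\epsilon}\Bigr). \tag{3.1}
$$

*Proof of the right inequality.* Let $Q=Q_\theta$ be the law of $(Y_1+u,Y_2+u)$, and let $Q'=Q_{\theta'}$.

**Step 1: $H(Q,Q')\ge c|h|$.** Let $F_\theta$ be the cdf of $(V_1+u,V_2+u)$. The variables $\tilde X_1,\tilde X_2$ are independent given $(W_1,W_2)\neq(1,1)$. So by (2.5),
$$
F_\theta(x,y)=G(x)G(y)+\gamma^2\min\{\beta\bar G(x)G(y),G(x)\bar G(y)\}\qquad\text{for }x,y\ge u,
$$
and $F_\theta=0$ elsewhere. Raise the noise level to $1$ by adding independent Gaussian variables. With $\varphi_2$ the standard bivariate normal density, this shows
$$
\|(F_{\theta'}-F_\theta)*\varphi_2\|_\infty\le\sqrt2\,H(Q,Q').
$$

Suppose the left side is $o(|h|)$ along a sequence of pairs of distinct parameters. Pass to a subsequence along which both parameters and the directions $h/|h|$ converge. The function $F_\theta$ is uniformly Lipschitz in $\theta$, and it is locally $C^1$ in $\theta$ for almost every $(x,y)$. Gaussian convolution is injective on $L^\infty$. By dominated convergence, either $F_\theta=F_{\theta'}$ a.e. for two distinct parameters, or $\partial_vF_\theta=0$ a.e. for some $\theta$ and some unit vector $v$.

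Both are impossible. On $\{x>u,\ y>f(x)\}$ we have $F_\theta=G(x)(1-(1-\gamma^2)\bar G(y))$. Letting $y\to\infty$ identifies $G$ on $(u,\infty)$, and hence $(a,s)$. The same region then identifies $\gamma$, and the region $\{x>u,\ u<y<f(x)\}$ identifies $\beta$. This reasoning also applies to $\partial_vF_\theta$, because
$$
\partial_v\log\bar G(x)=-(\partial_va)\log(1+x/s)+(\partial_vs)\frac{ax}{s(s+x)}
$$
vanishes on $(u,\infty)$ only if $\partial_va=\partial_vs=0$.

**Step 2: $H(Q,Q')\ge cD$.** Choose $x_0\ge u$ such that $g_\vartheta(x_0)\ge u$ for all $\vartheta\in\Theta$. Let $\chi$ be $0$ on $(-\infty,x_0]$, $1$ on $[x_0+1,\infty)$, and linear in between. Extend $g$ and $\Delta$ by zero to the negative axis. Let $w$ be the function $\chi\Delta/\tau$ clipped to $[-1,1]$. By (2.2) and Proposition 2.1,
$$
|w(x+\tau z)-w(x)|\le C|h||z|,\qquad D^2\le C\bigl(|h|^2+\mathbb Ew(X)^2\bigr). \tag{3.2}
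$$

Take independent $X,X^\circ\sim G_\theta$, $W\sim\mathrm{Bernoulli}(\gamma^2)$, and $\eta$ as in (2.4). Then $Q$ is the law of $(T_1,T_2)$, where
$$
T_1=W\max\{g_\theta(X),\eta,u\}+(1-W)\max\{X^\circ,u\}+\tau Z_1,\qquad T_2=\max\{X,u\}+\tau Z_2 .
$$
Define $\tilde T_1$ by replacing $g_\theta$ with $g_{\theta'}$, and let $\tilde Q$ be the law of $(\tilde T_1,T_2)$. As in Section 3.1, $H(\tilde Q,Q')\le C|h|$.

With $\Phi$ the standard normal cdf, consider
$$
\psi(t_1,t_2)=w(t_2)\,\Phi\Bigl(\frac{t_1-g_\theta(t_2)}\tau\Bigr).
$$
Then $\tilde Q\psi-Q\psi=\mathbb E[w(T_2)B]$, where
$$
B=\Phi\Bigl(\frac{\tilde T_1-g_\theta(T_2)}\tau\Bigr)-\Phi\Bigl(\frac{T_1-g_\theta(T_2)}\tau\Bigr).
$$
Monotonicity gives $w(X)B\ge0$, and clearly $B^2\le\langle\Delta(X)\rangle$.

The event $\{W=1,\ \eta=0,\ |Z_1|\le1,\ |Z_2|\le1\}$ is independent of $X$ and has probability at least $c$. On this event, if $w(X)\neq0$, then $\tilde T_1-T_1=\Delta(X)$ and $|T_1-g_\theta(T_2)|\le2\tau$. Hence $w(X)B\ge\Phi'(3)\,w(X)^2$ on the event.

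Since $w(\max\{X,u\})=w(X)$, (3.2) gives $|w(T_2)-w(X)|\le C|h||Z_2|$. By the Cauchy–Schwarz inequality,
$$
\tilde Q\psi-Q\psi\ge c\,\mathbb Ew(X)^2-C|h|D,\qquad Q\psi^2+\tilde Q\psi^2\le2\,\mathbb Ew(T_2)^2\le CD^2 .
$$
A second application of Cauchy–Schwarz yields
$$
\tilde Q\psi-Q\psi\le CD\,H(Q,\tilde Q)\le CD\bigl(H(Q,Q')+|h|\bigr).
$$
Together with (3.2), this gives $D^2\le CD(H(Q,Q')+|h|)$. Step 1 now proves the claim.

**Step 3: the test.** Let $q,q'$ be the densities of $Q,Q'$, and put
$$
\psi_0=\frac{q'-q}{q'+q},\qquad\Lambda=\int\frac{(q'-q)^2}{q'+q}\ge2H^2(Q,Q')\ge cD^2 .
$$
Then $|\psi_0|\le1$ and $Q'\psi_0-Q\psi_0=Q\psi_0^2+Q'\psi_0^2=\Lambda$.

The blocks $\zeta_j=(X_t,W_t,\tilde\varepsilon_t,Z_t)_{t=2j-1,2j}$ form a stationary Markov chain. Consecutive blocks are linked only by the step from $X_{2j}$ to $X_{2j+1}$. By Proposition 2.2(b), inequality (3.1) therefore applies with $r=\max_\Theta\sqrt\beta$.

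Let $E$ be the event that the average of $\psi_0$ over the $\lfloor n/2\rfloor$ shifted observed pairs exceeds $Q\psi_0+\Lambda/2$. Taking $v=\Lambda$ and $\epsilon=\Lambda/3$ in (3.1) bounds both $P^n_\theta(E)$ and $P^n_{\theta'}(E^c)$ by $e^{-cn\Lambda}$. Finally,
$$
\rho(P^n_\theta,P^n_{\theta'})\le P^n_\theta(E)^{1/2}+P^n_{\theta'}(E^c)^{1/2}\le 2e^{-cnD^2}.\qquad∎
$$

## 4. The Two Phase Transitions

We now describe the small balls of $D$. Fix an interior point $\theta_0=(\lambda_0,b_0,a_0,\gamma_0)$ of $\Theta$, with shape $\xi_0=1/a_0$. For real $N\ge3$ put
$$
\Theta_N\triangleq\{\theta\in\Theta:|\theta-\theta_0|\le1/\log N\}.
$$
Define the norm
$$
\|h\|_N\triangleq\frac{\omega_N|h_1|+\nu_N(h_2,h_3)}\tau+\sqrt N|h_4|,
$$
where
$$
\omega_N\triangleq\begin{cases}\sqrt N,&\xi_0<\frac12,\\ \sqrt{N\log N},&\xi_0=\frac12,\\ N^{\xi_0},&\xi_0>\frac12,\end{cases}
\qquad
\nu_N\triangleq\begin{cases}\sqrt N\,(|h_2|+|h_3|),&\xi_0<\frac32,\\ \sqrt{N\log N}\,(|h_2|+|h_3|\log N),&\xi_0=\frac32,\\ N^{\xi_0-1}\bigl(|h_2-b_0\xi_0h_3\log N|+|h_3|\bigr),&\xi_0>\frac32.\end{cases}
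$$
With $p\triangleq\xi_0+2$, inspection of the cases gives, for $3\le N\le n$,
$$
|k|\le C\tau N^{-1/2}\|h\|_N,\qquad\|h\|_n\le C(n/N)^p\|h\|_N . \tag{4.1}
$$

**Proposition 4.1.** *The following hold uniformly over $\theta\in\Theta_N$ and $\theta+h\in\Theta$.*

*(a) There are $N_0$ and $C$ such that, for $N\ge N_0$, $ND^2\le1$ implies $\|h\|_N\le C$.*

*(b) For every $\alpha>0$ there is $\delta\in(0,1)$ such that, for all large $N$, $\|h\|_N\le\delta$ implies $ND^2\le\alpha$.*

*Proof.* In (a), Proposition 2.1 gives $|k|\le C\tau N^{-1/2}$ for large $N$, and trivially $\sqrt N|h_4|\le1$. In (b), (4.1) gives $|k|\le C\delta\tau N^{-1/2}$ and $N|h|^2\le C\delta^2$. In both parts, the definition of $\Theta_N$ implies
$$
x^{a}\asymp x^{a_0}\quad\text{and}\quad|b-b_0|\log x\le C\qquad\text{for }1\le x\le N^{\xi_0+1}. \tag{4.2}
$$

**Case $\xi_0<3/2$.** Since $a_0>2/3$, we can fix $e$ with $\max\{0,1-a_0\}<e<a_0/2$. Near $\theta_0$, (2.1) gives $|\Delta(x)-h_1x|\le C|k|(1+x)^e$, and $\mathbb E(1+X)^{2e}$ is bounded. Put
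$$
\mu(t)=\mathbb E\min\{1,t^2X^2\}=2t^2\int_0^{1/t}x\bar G(x)\,dx .
$$
It follows that
$$
\mu(|h_1|/\tau)\le2\,\mathbb E\langle\Delta(X)\rangle+C|k|^2/\tau^2,\qquad\mathbb E\langle\Delta(X)\rangle\le2\mu(|h_1|/\tau)+C|k|^2/\tau^2 .
$$
For each $R>0$, evaluating the integral with (4.2) gives
$$
N\mu(R/\omega_N)\asymp R^{\min\{2,a_0\}}
$$
for all sufficiently large $N$, with constants independent of $R$.

In (a) we have $N\mu(|h_1|/\tau)\le C$. Since $\mu$ is increasing, $\omega_N|h_1|\le R\tau$ for a large fixed $R$. The bound on $|k|$ controls $\nu_N$. In (b) we get $ND^2\le C\delta^{\min\{2,a_0\}}$. This proves both assertions.

**Case $\xi_0\ge3/2$.** Put $M=N^{\xi_0}$, so that $M^{-a_0}=1/N$. For $2\le x\le NM$ we have $|k|\log x\le1$. Taylor's formula and (2.1) give
$$
\Delta(x)=h_1x+x^{1-a}(h_2-bh_3\log x)+\mathrm{rem}(x),
$$
$$
|\mathrm{rem}(x)|\le C|k|(1+x^{1-2a}\log x)+C|k|^2x^{1-a}\log^2x\le C|k|x^{1-a-\iota}
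$$
for a fixed $\iota>0$. The last step uses $a\le3/4$ and $|k|\le CN^{-1/2}\le Cx^{-1/(2\xi_0+2)}$.

Define
$$
S(x)=|h_1|x+x^{1-a}\bigl(|h_2-bh_3\log x|+|h_3|\bigr).
$$
Then $S(x)\ge c|k|x^{1-a}/\log x$. Hence $|\mathrm{rem}(x)|\le CS(x)x^{-\iota}\log x$ and $|\Delta(x)|\le CS(x)$. Also $S(xy)\asymp S(x)$ for $y\in[1,2]$.

As a function of $y\in[1,2]$, the main term of $\Delta(xy)$ is a linear combination of
$$
y,\qquad y^{1-a},\qquad y^{1-a}\log y,
$$
whose coefficient vector has norm $\asymp S(x)$. These functions are linearly independent, uniformly for $a$ near $a_0$. So there is a constant $x_1$ such that $\int_1^2\Delta(xy)^2dy\ge cS(x)^2$ for $x_1\le x\le M$. By (2.3) and (4.2),
$$
\mathbb E[\langle\Delta(X)\rangle;\,x\le X<2x]\ge c_0x^{-a_0}\langle S(x)\rangle,\qquad x_1\le x\le M, \tag{4.3}
$$
for a constant $c_0>0$.

*Part (a).* Choose $c_1\in(0,1)$ with $c_0c_1^{-a_0}>1$. Since $D^2\le1/N$, (4.3) forces $S(x)\le\tau$ on $[x_1,c_1M]$. Taking $x=c_1M$ and using (4.2), we obtain
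$$
N^{\xi_0}|h_1|+N^{\xi_0-1}\bigl(|h_2-b_0\xi_0h_3\log N|+|h_3|\bigr)\le C\tau .
$$
This settles $\xi_0>3/2$, and it bounds $h_1$ when $\xi_0=3/2$.

For $\xi_0=3/2$ we have $x^{-a_0}x^{2-2a}\asymp1$. Summing (4.3) over $x=2^j\in[x_1,c_1M]$ gives
$$
\sum_j(h_2-jbh_3\log2)^2\le C\tau^2/N .
$$
The index runs from a constant to a number of order $\log N$. By comparison with an integral, the sum is $\asymp h_2^2\log N+h_3^2\log^3N$. Thus $\nu_N\le C\tau$.

*Part (b).* For $1\le L\le N$, splitting at $2$ and at $LM$ gives
$$
\mathbb E\langle\Delta(X)\rangle\le\frac{CL^{-a_0}}N+\frac C{\tau^2}\Bigl(|k|^2+\int_2^{LM}S(x)^2x^{-a_0-1}dx\Bigr).
$$
The term with $h_1$ contributes at most $C_L\omega_N^2h_1^2/N$ to the integral. The other terms contribute at most a constant times
$$
\int_2^{LM}x^{1-3a_0}\bigl((h_2-b_0h_3\log x)^2+h_3^2\bigr)\,dx\le C_L\nu_N^2/N .
$$
For $\xi_0=3/2$ this bound is a direct integration. For $\xi_0>3/2$, substitute $x=My$. Then $M^{2-3a_0}=N^{2\xi_0-3}$, and $\int_0^Ly^{1-3a_0}(1+\log^2y)\,dy$ is finite because $3a_0<2$.

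Altogether $ND^2\le CL^{-a_0}+C_L\delta^2$. Choose first $L$ and then $\delta$. ∎

**Corollary 4.2.** *For $n\ge N_0$, $\theta\in\Theta_n$ and $\theta+h\in\Theta$,*
$$
\rho(P^n_\theta,P^n_{\theta+h})\le C\exp\bigl(-c\|h\|_n^{1/p}\bigr)+2e^{-cn}.
$$

*Proof.* If $D^2>1/N_0$, apply Theorem 3.1 directly. Otherwise use Proposition 4.1(a) with $N=\min\{n,D^{-2}\}$, noting that $\Theta_n\subset\Theta_N$. By (4.1), $\|h\|_n\le C\max\{1,nD^2\}^p$, and Theorem 3.1 again gives the claim. ∎

## 5. Parameter Estimation

### 5.1. The Optimal Rates

Besides the model parameters, we estimate
$$
\ell_n\triangleq\log G^{-1}(1-1/n).
$$
This is the logarithm of a liquidity reserve that is exceeded once in $n$ periods on average. Errors in $\ell_n$ correspond to relative errors in the reserve.

Let $p_\theta$ be the density of $P^n_\theta$, which is positive and bounded. The square-root posterior is the probability measure
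$$
\Pi_n(d\theta)\propto\sqrt{p_\theta(Y_1,\dots,Y_n)}\,d\theta\qquad\text{on }\Theta .
$$
For a real functional $\kappa(\theta)$, let $\hat\kappa_n$ be the smallest median of $\kappa$ under $\Pi_n$. This estimator does not depend on $\theta_0$.

**Theorem 5.1.** *Let $\tau=\tau_n\in(0,1]$ satisfy (A) and $\log(1/\tau_n)=o(n)$. Let $\theta_0$ be an interior point of $\Theta$. For $\kappa\in\{\lambda,\xi,\beta,\sigma,\ell_n\}$, let $r_n$ be $\tau_n$ times the corresponding entry of the table.*

| Shape | $\lambda=\beta^\xi$ | $\xi$ and $\beta$ | $\sigma$ | $\ell_n$ |
|---|---|---|---|---|
| $0<\xi_0<\frac12$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| $\xi_0=\frac12$ | $(n\log n)^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| $\frac12<\xi_0<\frac32$ | $n^{-\xi_0}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| $\xi_0=\frac32$ | $n^{-3/2}$ | $(n\log^3n)^{-1/2}$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ |
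| $\xi_0>\frac32$ | $n^{-\xi_0}$ | $n^{1-\xi_0}$ | $n^{1-\xi_0}\log n$ | $n^{1-\xi_0}$ |

*If $\gamma$ is unknown and $\kappa=\gamma$, let $r_n=n^{-1/2}$. Then the following hold.*

*(a) Lower bound. There is $c>0$ such that, with the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\kappa}\ \sup_{\theta\in\Theta_n}P^n_\theta\bigl(|\tilde\kappa-\kappa(\theta)|\ge cr_n\bigr)\ge\tfrac13 .
$$

*(b) Upper bound.*
$$
\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta_n}P^n_\theta\bigl(|\hat\kappa_n-\kappa(\theta)|>Rr_n\bigr)=0 .
$$

**Remark 5.2.** Assumption (A) is no restriction at a fixed noise level. For $\tau_n\to0$, the value $\xi_0=1$ is a true exception. There $g(x)=\beta x$ for every $\sigma$, so changing only $\sigma$ gives $D=|h|$. The left inequality of Theorem 3.1 then rules out any rate faster than $n^{-1/2}$ for $\sigma$, however small the noise. ⋄

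### 5.2. Proof of Theorem 5.1

Write $\mathcal B_R\triangleq\{h:\|h\|_n\le R\}$. For fixed $R$ and large $n$, (4.1) shows that $\theta+\mathcal B_R\subset\Theta$ for all $\theta\in\Theta_n$, and that $\theta_0+\mathcal B_R\subset\Theta_n$.

**Step 1: oscillation of the functionals.** We claim that, for each $R>0$ and all large $n$,
$$
\sup_{h\in\mathcal B_R}|\kappa(\theta+h)-\kappa(\theta)|\asymp Rr_n\qquad\text{uniformly in }\theta\in\Theta_n, \tag{5.1}
$$
with constants independent of $R$.

On $\mathcal B_R$, the maxima of
$$
|h_1|,\qquad|h_3|,\qquad|h_2|,\qquad|h_2-b_0\xi_0h_3\log n|
$$
are of order $R\tau_n$ times the four rate columns of the table, in this order. Up to constants, the first column is at most the second, and the second is at most each of the last two.

For the coordinates $\lambda$ and $\gamma$, (5.1) is immediate. For the other functionals, the quadratic Taylor remainder is $O(|k|^2\log n)=o(r_n)$, so it suffices to examine the differentials.

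- The functionals $\xi=1/a$ and $\beta=\lambda^a$ do not depend on $b$ and have nonzero derivative in $a$. This gives the upper bound. For the lower bound, take $h_1=0$ and maximize $|h_3|$.
- For $\sigma$, the upper bound follows from the boundedness of its gradient. Since $\partial_b\sigma=\xi\sigma/b\neq0$, the lower bound follows by varying only $h_2$ if $\xi_0\le3/2$. If $\xi_0>3/2$, take $h_1=0$ and $h_2=b_0\xi_0h_3\log n$.
- For $\ell_n=\log s+\log(n^\xi-1)$, the differential at $\theta\in\Theta_n$ is
$$
\frac\xi b\,(h_2-b_0\xi_0h_3\log n)+O(|h_1|+|h_3|).
$$
This gives the upper bound. For the lower bound, vary only $h_3$ if $\xi_0<3/2$, and only $h_2$ otherwise.

**Step 2: the lower bound.** By Proposition 4.1(b) and Theorem 3.1, there is $\delta>0$ such that $P^n_{\theta_0}$ and $P^n_{\theta_0+h}$ are within total variation $1/3$ for all $h\in\mathcal B_\delta$ and all large $n$. By (5.1), some such $h$ changes $\kappa$ by at least $2cr_n$.

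No estimate can be at distance less than $cr_n$ from both values. So the two error probabilities add up to at least $2/3$, which proves (a).

**Step 3: the upper bound.** Let $\theta\in\Theta_n$ be the true parameter, and put
$$
\mathcal L(h)=\sqrt{p_{\theta+h}(Y)/p_\theta(Y)} .
$$
Then
$$
\mathbb E\mathcal L(h)=\rho(P^n_\theta,P^n_{\theta+h}),\qquad\mathbb E(1-\mathcal L(h))^2=2H^2(P^n_\theta,P^n_{\theta+h}).
$$
The volume of $\mathcal B_R$ is $R^dv_n$, where $v_n\ge c(\tau_n/n^p)^d$.

Fix $\alpha>0$. By Proposition 4.1(b) and Theorem 3.1, there is $\delta>0$ such that $\mathbb E|1-\mathcal L(h)|\le\alpha$ on $\mathcal B_\delta$ for large $n$. Markov's inequality gives
$$
P^n_\theta\Bigl(\int_{\mathcal B_\delta}\mathcal L(h)\,dh<\tfrac12\delta^dv_n\Bigr)\le2\alpha .
$$
Outside this event, the normalizing integral $\int_{\Theta-\theta}\mathcal L(h)\,dh$ is at least $\delta^dv_n/2$. Integrating Corollary 4.2 over $(\Theta-\theta)\setminus\mathcal B_R$ therefore yields
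$$
\mathbb E\,\Pi_n\bigl(\Theta\setminus(\theta+\mathcal B_R)\bigr)\le2\alpha+C\delta^{-d}\Bigl(\int_R^\infty t^{d-1}e^{-ct^{1/p}}dt+\frac{e^{-cn}}{v_n}\Bigr).
$$
Since $\log(1/\tau_n)=o(n)$, we have $e^{-cn}/v_n\to0$. Let $n\to\infty$, then $R\to\infty$, and then $\alpha\to0$. The left side tends to zero, uniformly on $\Theta_n$.

By Markov's inequality, the probability that $\Pi_n(\theta+\mathcal B_R)>1/2$ tends to one in the same sense. On this event the median $\hat\kappa_n$ lies in the interval $\kappa(\theta+\mathcal B_R)$. Now (5.1) proves (b). ∎

## 6. Conclusion

For $\xi>0$, known threshold and additive Gaussian noise of a fixed known level, the rate $n^{-1/2}$ for $\xi$, $\sigma$ and $\beta$ can be improved exactly when $\xi\ge3/2$. For the slope $\beta^\xi$ it can be improved exactly when $\xi\ge1/2$. For $\xi>3/2$, the reserve that is exceeded once in $n$ periods is estimated with smaller relative error than the scale $\sigma$ itself.

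The fund analyzed by Desmettre et al. (2017) has fitted shape $0.5538$, which lies between the two transitions. At this value and at fixed noise, no estimator beats $n^{-1/2}$ for $\xi$, $\sigma$, $\beta$ or $\gamma$, whereas $\beta^\xi$ has optimal rate $n^{-0.5538}$.

Our results concern rates only. We do not determine optimal constants or limit distributions, and we do not address the numerical cost of the estimator. Non-positive shapes and deterministic rounding are not covered.
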